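\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist{nolistsep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{{\rm i}}
\newcommand{\one}{{\bf 1}}
\newcommand{\calG}{{\mathcal G}}
\newcommand{\calK}{{\mathcal K}}
\newcommand{\calL}{{\mathcal L}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{On the Cauchy Transform of Semicircular Mixtures: Complexity Lower Bounds and Nearly Optimal Routines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how far the Monte-Carlo routine of Diaz for the mean Cauchy transform of an operator-valued semicircular mixture can be improved. The covariance map has norm at most one, and cost is the number of its evaluations, uniformly in the matrix size. For $0<\Im z\leq1$, no deterministic routine has a better worst-case geometric rate in operator norm than the fixed point iteration. For $|z|\leq1/2$, a Monte-Carlo routine that tolerates small evaluation errors needs order $(\Im z)^{-3}\eps^{-2}$ evaluations to find one entry of the mean transform within a small $\eps$. Diaz's routine attains this up to a logarithm. The scalar-valued transform is cheaper in exact arithmetic. Its worst-case deterministic cost over $|\Re z|\leq2$ is $(\Im z)^{-1/2}$ up to logarithms, and its mean at a fixed real point $0<|x|\leq1$ has optimal cost of order $\eps^{-2}$.
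\end{abstract}

\section{Introduction}

We begin by describing a numerical problem for semicircular mixtures and what is known about it. The next two sections fix the notation and the model of computation. The results and an example follow, and the proofs are collected in the last section.

Semicircular mixtures ${\bf H}=A\circ{\bf X}$ were introduced by Diaz \cite{Diaz} as models for multiantenna channels whose variance profile is itself random. To compute the mean matrix-valued Cauchy transform at $z=x+\ii y$, he draws $M$ copies of the $d\times d$ matrix $A$, runs $N$ steps of a fixed point iteration on each, and averages. The covariance map is thus evaluated $MN$ times. He argues informally that one cannot expect to do much better in general. Our purpose is to find out in what sense this is true.

The iteration is due to Helton, Rashidi Far and Speicher \cite{HRS}. They proved that it converges, observed that it is slow near the real axis, and discussed averaged iterations and Newton's method as remedies. Hoffmann, Mai and Speicher \cite[Appendix B]{HMS} gave a priori and a posteriori error bounds for it. The stability of the underlying equation was analyzed by Ajanki, Erd\H{o}s and Kr\"uger \cite{AEK}. We are not aware of an earlier lower bound for this problem that applies to arbitrary routines. Such bounds are classical in convex optimization \cite{NY}, and are known for linear systems accessed by matrix-vector products \cite{DEM}. The matrices there have no sign constraint. The usual device of hiding a hard instance by a rotation is unavailable here, because variances are non-negative.

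The answer depends on whether one wants the entries of the transform or only its trace. In the following summary the covariance map has norm at most one, $0<y\leq1$, and the number of evaluations may not depend on $d$.

For the entries, Diaz's assessment is correct. The fixed point iteration has exactly the best geometric rate among deterministic routines (Theorem \ref{Thm:Rate}). For $|z|\leq1/2$, the product $MN$ is optimal up to one logarithm among Monte-Carlo routines that tolerate small evaluation errors (Theorem \ref{Thm:Product}).

For the trace, which gives the spectral density, one can do much better in exact arithmetic. For $|x|\leq2$ the dependence on $y$ drops from $y^{-1}$ to $y^{-1/2}$ up to logarithms, and no deterministic routine has a better exponent throughout this range (Theorem \ref{Thm:Trace}). This gain leads to an unbiased estimator of the mean transform at any real $x\neq0$, with variance and expected cost bounded independently of $d$ (Theorem \ref{Thm:Unbiased}). At $x=1$ the optimal cost for accuracy $\eps$ is therefore of order $\eps^{-2}$, while the routine of \cite{Diaz} with fixed parameters needs at least order $\eps^{-4}$.

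\section{Notation and Setting}

Diagonal $d\times d$ matrices are identified with vectors in $\C^d$. Products, quotients and inequalities of vectors are entrywise, and $\one$ is the vector of ones. We put $\langle v\rangle=d^{-1}\sum_iv_i$, $\langle u,v\rangle=\langle\bar uv\rangle$ and $\|v\|_p=\langle|v|^p\rangle^{1/p}$. The norm $\|v\|_\infty$ is the operator norm of the diagonal matrix $v$. The letters $c,C$ denote positive absolute constants that may change from line to line. We always write $z=x+\ii y$ with $y>0$.

As in \cite{Diaz}, a semicircular mixture is a Hadamard product ${\bf H}=A\circ{\bf X}$. Here $A$ is a symmetric random matrix whose entries are non-negative and have all moments, and ${\bf X}$ is a selfadjoint matrix of standard circular elements, semicircular on the diagonal and free up to symmetry. The covariance map sees only the diagonal of its argument and is given by
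\[
\eta(v)=Sv,\qquad S=A\circ A.
\]
Let $\sigma(A)=\|S\one\|_\infty^{1/2}$. We call $A$, or the mixture, \emph{normalized} if $\sigma(A)\leq1$ almost surely.

We use the following case of \cite[Theorem 2.1]{HRS}: for every square matrix $S$ with non-negative entries, symmetric or not, the map
\[
T_z(W)=\frac1{z-SW}
\]
has exactly one fixed point with entries in the lower half-plane $\C^-$. These entries are bounded by $1/y$, so by uniqueness the fixed point is continuous in $S$. For $S=A\circ A$ we denote it by $G_A(z)$. It is the matrix-valued Cauchy transform of $A\circ{\bf X}$ for fixed $A$, and each entry is the Cauchy transform of a probability measure. We set
\[
g_A(z)=\langle G_A(z)\rangle,\qquad \calG_{\bf H}(z)=\E\,G_A(z),\qquad g_F(z)=\E\,g_A(z).
\]
By \cite[Proposition 1]{Diaz}, $g_F$ is the Cauchy transform of the mean analytical distribution $F$ of ${\bf H}$.

Finally, $m=m(z)$ is the Cauchy transform of the standard semicircle law, so $m+1/m=z$ and $|m|<1$. If $m=e^{-\lambda-\ii\vartheta}$, then $x=2\cosh\lambda\cos\vartheta$ and $y=2\sinh\lambda\sin\vartheta$. For $y\leq1$ this gives
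\begin{equation}
\label{Eq:m}
|m|\leq e^{-y/3},\qquad\text{and, if }|x|\leq1,\qquad |m|\geq e^{-y},\quad|1-m^2|\geq\sqrt3/2.
\end{equation}

\section{Definitions}

\begin{definition}
A \emph{deterministic routine} is given $d$ and $z$. It submits vectors $v_1,v_2,\ldots\in\C^d$, receives the \emph{evaluations} $Sv_1,Sv_2,\ldots$, and returns an output. Each vector, and the output, may be an arbitrary function of the earlier answers. The routine has \emph{cost} $n\geq1$ if it makes at most $n$ evaluations, whatever $d$ and $A$ are.
\end{definition}

Arithmetic is exact and is not charged. Averaged iterations, extrapolation schemes and Newton--Krylov methods are all covered.

\begin{definition}
A \emph{Monte-Carlo routine} has access to independent copies $A^{(1)},A^{(2)},\ldots$ of $A$ and to randomness of its own. It has no other information on the law of $A$. In each evaluation it adaptively selects an index $k$ and a vector $v$, and receives $S^{(k)}v$. Its cost is a bound on the total number of evaluations, again independent of $d$. It computes a quantity with \emph{accuracy} $\eps$ if, for every normalized mixture, its output is within $\eps$ of that quantity with probability at least $3/4$.
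\end{definition}

\begin{definition}
Such a routine is \emph{stable} if there is $\tau>0$, independent of $d$ and of the mixture, for which this guarantee persists when each answer $S^{(k)}v$ is altered by at most $\tau\|v\|_\infty$ in the norm $\|\cdot\|_\infty$. The alterations may be random and adaptive.
\end{definition}

The number $\tau$ may be arbitrarily small and may depend on $z$ and $\eps$. By the \emph{standard routine} we mean that of \cite{Diaz}. It averages $T_z^{\circ N}(-\ii\one)$ over $M$ copies of $A$ and has cost $MN$.

\section{Lower Bounds for the Matrix-Valued Cauchy Transform}

We first consider a single matrix $A$.

\begin{theorem}
\label{Thm:Rate}
Let $0<y\leq1$ and $n\geq1$.
\begin{enumerate}[label=(\alph*)]
\item If $A$ is normalized, $\Im W\leq0$ and $\|W\|_\infty\leq1/y$, then
\[
\|T_z^{\circ n}(W)-G_A(z)\|_\infty\leq36\,y^{-5}|m|^{2n-2}.
\]
\item For every deterministic routine of cost $n$ there are $d$ and a normalized $A$ for which its output $\widehat G$ satisfies
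\[
\|\widehat G-G_A(z)\|_\infty\geq\tfrac14|1-m^2|\,|m|^{2n+3}.
\]
\end{enumerate}
\end{theorem}

The best possible rate is thus exactly $|m(z)|^2$ per evaluation, and the plain iteration has it. By (\ref{Eq:m}), for $|x|\leq1$ and $\eps\leq y/10$, order $y^{-1}\log(1/\eps)$ evaluations are necessary and sufficient for error $\eps$.

For a mixture one might hope to spend only a few evaluations on most copies of $A$, or to use what was learned from one copy on the next. The following theorem shows that a stable routine gains at most a logarithm in this way.

\begin{theorem}
\label{Thm:Product}
Let $|z|\leq1/2$ and $0<\eps\leq c$. Every stable Monte-Carlo routine that computes the first diagonal entry of $\calG_{\bf H}(z)$ with accuracy $\eps$ has cost at least
\[
c\,y^{-3}\eps^{-2}.
\]
For suitable $M$ and $N$, the standard routine is stable and has this accuracy with $MN\leq Cy^{-3}\eps^{-2}\log\frac1{y\eps}$.
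\end{theorem}

Uniformity in $d$ matters in both theorems, since $d$ evaluations reveal $S$. The dimension of our examples is at least exponential in $n$ and in $1/y$, respectively.

\section{The Scalar-Valued Cauchy Transform and the Mean Density}

In the preceding examples the hard entries form a tiny fraction of the diagonal. The trace has a different complexity.

\begin{theorem}
\label{Thm:Trace}
Let $0<y\leq1$.
\begin{enumerate}[label=(\alph*)]
\item For $|x|\leq2$ and $0<\eps\leq1$ there is a deterministic routine of cost at most
\[
Cy^{-1/2}\log^5\frac2{y\eps}
\]
whose output satisfies $\|\widehat G-G_A(z)\|_2\leq\eps$ for every normalized $A$. In particular $|\langle\widehat G\rangle-g_A(z)|\leq\eps$.
\item If $x=0$, every deterministic routine of cost $n$ for $g_A(z)$ has error at least $\dfrac1{4y(n+1)^2}-2$ on some normalized $A$.
\item If $y\leq|x|\leq1/2$, every deterministic routine that finds $g_A(z)$ within $y^3$ for all normalized $A$ has cost at least $cy^{-1/2}$.
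\end{enumerate}
\end{theorem}

Part (a), with $\eps/\sqrt d$ in place of $\eps$, finds every entry within $\eps$ in $Cy^{-1/2}\log^5(2d/(y\eps))$ evaluations. So the examples in Theorem \ref{Thm:Rate} cannot be replaced by ones whose dimension is polynomial in $n$ and $1/y$.

The spectral density requires the limit $y\downarrow0$. Part (a) is cheap enough for this limit to be taken with no bias.

\begin{theorem}
\label{Thm:Unbiased}
Let $x\in\R\setminus\{0\}$. For every semicircular mixture, normalized or not, the limit $g_F(x)=\lim_{y\downarrow0}g_F(x+\ii y)$ exists. There is a Monte-Carlo routine that uses one copy of $A$, makes a random number $\nu$ of evaluations, and returns $Z$ with
\[
\E Z=g_F(x),\qquad\E|Z|^2\leq\frac C{x^2},\qquad\E\nu\leq C\Big(1+\frac{\E\,\sigma(A)}{|x|}\Big).
\]
In particular, $-\Im Z/\pi$ is an unbiased estimator of the density of $F$ at $x$.
\end{theorem}

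\begin{corollary}
\label{Cor:Real}
Let $0<|x|\leq1$ and $0<\eps\leq c$. The least cost of a Monte-Carlo routine that computes $g_F(x)$ with accuracy $\eps$ lies between $c|x|^{-2}\eps^{-2}$ and $C|x|^{-3}\eps^{-2}$. The lower bound holds already for the number of copies of $A$ used.
\end{corollary}

The routines of this section are analyzed in exact arithmetic only. Their constants are large, and we make no claim about their speed for small $d$ or modest accuracy.

\section{Example}

To compare Corollary \ref{Cor:Real} with the standard routine, take $d=1$ and $x=1$. Suppose that the standard routine, run at $z=1+\ii y$ with fixed parameters $y\leq1$, $M$ and $N\geq1$, computes $g_F(1)$ with a sufficiently small accuracy $\eps$. The iterates $w_k$ of $w\mapsto1/(z-w)$ satisfy
\begin{equation}
\label{Eq:Mobius}
\frac{w_k-m}{w_k-1/m}=m^{2k}\,\frac{w_0-m}{w_0-1/m}.
\end{equation}
We test the routine on three constant values of $A$.
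\begin{itemize}
\item[-] For $A=0$ the output is $1/z$ and the target is $1$. Hence $y\leq2\eps$.
\item[-] For $A=1$ the target is $e^{-\ii\pi/3}=m+O(y)$. Then (\ref{Eq:m}) and (\ref{Eq:Mobius}) give $e^{-2Ny}\leq C\eps$, so $N\geq1/y$.
\item[-] For $A=1/2$ the target is $2$, and the fixed point is $2m(2z)=2-2\sqrt{2\ii y}+O(y)$. Since $N\geq1/y$, equation (\ref{Eq:Mobius}) at $2z$ puts the output within $Ce^{-c/\sqrt y}$ of the fixed point. Hence $y\leq C\eps^2$.
\end{itemize}
Thus $N\geq c\eps^{-2}$. Corollary \ref{Cor:Real} gives $M\geq c\eps^{-2}$, and therefore $MN\geq c\eps^{-4}$.

\section{Proofs of the Main Results}

We start with the rate of the iteration. The argument is the polynomial approximation method of Demko, Moss and Smith \cite{DMS}, applied on a tree.

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Rate}(a)}]
Fix an index $i$ and put $k=n-1$. Take an orthonormal basis $e_\omega$ indexed by the words $\omega=(i_0,\ldots,i_r)$ with $i_0=i$ and depth $r\leq k$. Let $e$ be the basis vector of depth zero. Define $Le_\omega=\sum_jA_{i_r,j}e_{(\omega,j)}$ for $r<k$, and $Le_\omega=0$ for $r=k$. These vectors are orthogonal and have norm at most one, so $\|L+L^*\|\leq2$.

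Let $\Sigma$ be diagonal, with entry $(SW)_{i_k}$ at words of depth $k$ and zero elsewhere. The operators $R=(z-L-L^*)^{-1}$ and $R'=(z-L-L^*-\Sigma)^{-1}$ have norm at most $1/y$. Taking Schur complements from the leaves to the root shows that their entries at $(e,e)$ are $T_z^{\circ n}(0)_i$ and $T_z^{\circ n}(W)_i$. Moreover,
\[
R'-R=R(\Sigma+\Sigma R'\Sigma)R,\qquad\|\Sigma+\Sigma R'\Sigma\|\leq2y^{-3}.
\]

We claim that the parts of $Re$ and $R^*e$ at depth $k$ have norm at most $3|m|^k/y$. This is clear if $|m|^k>1/2$. Otherwise, let $\chi$ be the Chebyshev polynomial with $\chi(w+1/w)=w^k+w^{-k}$. The polynomial $(1-\chi(t)/\chi(z))/(z-t)$ has degree $k-1$, and on $[-2,2]$ it is within $2/(y|\chi(z)|)\leq3|m|^k/y$ of $1/(z-t)$. A polynomial of that degree in $L+L^*$ sends $e$ to a vector vanishing at depth $k$, which proves the claim.

Therefore $|T_z^{\circ n}(W)_i-T_z^{\circ n}(0)_i|\leq18y^{-5}|m|^{2k}$. Apply this to $W$ and to the fixed point $G_A(z)$.
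\end{proof}

The lower bounds come from pairs of small matrices which, after a suitable enlargement, cannot be told apart in $n$ evaluations.

A \emph{pattern} on a finite set $V$ consists of a probability vector $\pi$ with positive rational entries and a matrix $P$ with non-negative entries, row sums at most one, and $\pi_aP_{ab}=\pi_bP_{ba}$. Let $\Gamma_P(z)\in(\C^-)^V$ solve $\Gamma=1/(z-P\Gamma)$, and put $\gamma_P=\sum_a\pi_a\Gamma_{P,a}$. Two patterns $(\pi,P)$ and $(\pi,P')$ are \emph{$n$-twins} if there are sets $V\supset V_0\supset\cdots\supset V_n$ such that, for $1\leq t\leq n$,
\begin{equation}
\label{Eq:Twins}
f\text{ constant on }V_{t-1}\quad\Longrightarrow\quad Pf=P'f,\text{ and this vector is constant on }V_t.
\end{equation}
Our twins are obtained by \emph{cutting an edge} $\{a,b\}$. This means adding $P_{ab}$ to $P_{aa}$, adding $P_{ba}$ to $P_{bb}$, and setting the two off-diagonal entries to zero. The result $P'$ is a pattern with the same $\pi$, and $Pf=P'f$ whenever $f_a=f_b$.

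A \emph{layout} in dimension $d$ is a family of non-negative vectors $\phi_a\in\R^d$, $a\in V$, with $\sum_a\phi_a=\one$ and $\langle\phi_a\rangle=\pi_a$. Given a layout, define
\[
[v]_a=\langle\phi_av\rangle/\pi_a,\qquad S_Pv=\sum_a(P[v])_a\,\phi_a.
\]
The matrix $S_P$ is symmetric, has non-negative entries and has row sums at most one. So it equals $A\circ A$ for a normalized $A$. An index $i$ is \emph{pure of type $a$} if $\phi_a(i)=1$. If all indices are pure, uniqueness gives $G_A=\sum_a\Gamma_{P,a}\phi_a$ and $g_A=\gamma_P$.

The next lemma uses a resisting oracle, as in \cite{NY}. An extreme point argument of the kind used in \cite{BF} takes the place of rotations.

\begin{lemma}
\label{Lem:Hiding}
Let $P,P'$ be $n$-twins. For a deterministic routine of cost $n$, the supremum of the error over all $d$ and all normalized $A$ is at least $\frac12\|\Gamma_P-\Gamma_{P'}\|_\infty$ if it computes $G_A(z)$ in $\|\cdot\|_\infty$. It is at least $\frac12|\gamma_P-\gamma_{P'}|$ if it computes $g_A(z)$.
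\end{lemma}

\begin{proof}
Fix $d$. We choose the $\phi_a$ one at a time while the routine runs. Let $\psi$ be $\one$ minus the sum of those already chosen. The next $\phi_a$ is an extreme point of the polytope
\[
\Big\{\phi:\ 0\leq\phi\leq\psi,\quad\frac{\langle\phi v\rangle}{\pi_a}=\frac{\langle\psi v\rangle}{\langle\psi\rangle}\ \text{ for $v=\one$ and every $v$ submitted so far}\Big\}.
\]
This polytope contains $\pi_a\psi/\langle\psi\rangle$. It has at most $2n+1$ real equality constraints, so $\phi_a(i)\in\{0,\psi(i)\}$ for all but at most $2n+1$ indices. Subtracting $\phi_a$ from $\psi$ leaves the $\psi$-weighted averages of the submitted vectors unchanged, and the last $\phi_a$ exhausts $\psi$. We end with a layout in which at most $|V|(2n+1)$ indices are not pure.

The order of the choices is as follows. Before the first evaluation we treat all $a\notin V_0$. On receiving $v_t$ we treat all $a\in V_{t-1}\setminus V_t$. When the routine stops we treat the rest. Once $v_t$ is submitted, $[v_t]$ does not depend on later choices and is constant on $V_{t-1}$. By (\ref{Eq:Twins}), $S_Pv_t=S_{P'}v_t$, and this vector involves only the $\phi_a$ with $a\notin V_t$ and the current $\psi$. We give it as the answer. The routine thus has the same output on $S_P$ and $S_{P'}$.

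Let $G$ be the fixed point for $S_P$. At a pure index of type $a$ it equals $1/(z-(P[G])_a)$. Hence $[G]=1/(z-P[G])+O(1/d)$ as $d\to\infty$. By boundedness and uniqueness $[G]\to\Gamma_P$, and so $\langle G\rangle\to\gamma_P$. Pure indices of every type $a$ exist for large $d$, and the value of $G$ there tends to $\Gamma_{P,a}$. The same holds for $P'$, and the triangle inequality finishes the proof.
\end{proof}

Let $m_k$ be the $k$-th iterate of $w\mapsto1/(z-w)$ starting from $0$. By (\ref{Eq:Mobius}),
\begin{equation}
\label{Eq:mk}
|m-m_k|=\frac{|1-m^2|\,|m|^{2k+1}}{|1-m^{2k+2}|}>\tfrac12|1-m^2|\,|m|^{2k+1}.
\end{equation}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Rate}(b)}]
Let $V=\{0,\ldots,n\}$ and let $\theta\in(0,1/2)$ be rational. Put
\begin{equation}
\label{Eq:Drift}
P_{a,a-1}=1-\theta,\qquad P_{a-1,a}=\theta,\qquad\pi_a=\frac\theta{1-\theta}\,\pi_{a-1}
\end{equation}
for $1\leq a\leq n$, and $P_{nn}=\theta$. Here and below, unspecified entries are zero. Obtain $P'$ by cutting $\{n-1,n\}$. The matrix $P$ is tridiagonal and all its rows except row $0$ sum to one, so (\ref{Eq:Twins}) holds with $V_t=\{t,\ldots,n\}$.

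Since $P'_{nn}=1$, we have $\Gamma_{P',n}=m$. As $\theta\to0$, the equations for $P$ become $\Gamma_0=1/z$ and $\Gamma_a=1/(z-\Gamma_{a-1})$, so $\Gamma_{P,n}\to m_{n+1}$. The claim follows from Lemma \ref{Lem:Hiding} and the strict inequality (\ref{Eq:mk}).
\end{proof}

We will twice use the following consequence of Pinsker's inequality. For $\delta\leq1/4$, deciding whether a coin has bias $\frac12+\delta$ or $\frac12-\delta$, with error probability at most $1/3$ in both cases, takes at least $c\delta^{-2}$ tosses.

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Product}}]
We first construct twins that differ by order $1/y$ in one entry. Put $n=\lceil1/y\rceil$, $\ell=2n+1$ and $V=\{0,\ldots,\ell\}\cup\{*\}$. Use (\ref{Eq:Drift}) for $1\leq a\leq\ell$, and set
\[
\pi_*=\theta\pi_\ell,\qquad P_{*,0}=|z|^2,\qquad P_{*,\ell}=y,\qquad P_{0,*}=|z|^2\pi_*/\pi_0,\qquad P_{\ell,*}=\theta y.
\]
All row sums are at most one. Cutting $\{n,n+1\}$ gives an $n$-twin $P'$, with $V_t=\{a:t<a\leq2n-t\}$.

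As $\theta\to0$, both $\Gamma_{P,0}$ and $\Gamma_{P',0}$ tend to $1/z$, while $\Gamma_{P,\ell}\to m_{\ell+1}$ and $\Gamma_{P',\ell}\to m$. Since $z-|z|^2/z=2\ii y$,
\[
\Gamma_{P,*}\to\frac1{y(2\ii-m_{\ell+1})},\qquad\Gamma_{P',*}\to\frac1{y(2\ii-m)}.
\]
By (\ref{Eq:m}) and (\ref{Eq:mk}), $D=|m-m_{\ell+1}|$ is at least $e^{-9}\sqrt3/4$. The two limits differ by at least $D/(3y(3+D))$. So we can fix $\theta$ with $|\Gamma_{P,*}-\Gamma_{P',*}|\geq c_0/y$ for an absolute $c_0>0$.

Take $d$ with every $d\pi_a$ an integer. We use layouts with only pure indices, that is, partitions of $\{1,\ldots,d\}$ into classes of sizes $d\pi_a$. Fix the classes of $0$, $\ell$ and $*$, with the index $1$ in the class of $*$. Choose the other classes uniformly at random. Independently toss a coin of bias $q$, and take $S=S_P$ or $S=S_{P'}$ accordingly. For this mixture the target is $q\Gamma_{P,*}+(1-q)\Gamma_{P',*}$. Let $q=\frac12\pm\delta$, where $\delta=2\eps y/c_0\leq1/4$. The two targets are at least $4\eps$ apart.

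Consider a stable routine with accuracy $\eps$ and cost $\nu$. For $t\leq n$, we answer the $t$-th vector $v$ submitted to any given copy by $\sum_a(Pf)_a\phi_a$, using the layout of that copy. Here $f_a=[v]_a$ for $a\notin V_{t-1}$. For $a\in V_{t-1}$, $f_a$ is the average of $v$ over the union of the classes in $V_{t-1}$. Later evaluations of that copy are answered exactly.

By (\ref{Eq:Twins}), the $t$-th answer for $t\leq n$ does not involve the coin, and it involves only the classes outside $V_t$. By induction, when the $t$-th vector is submitted, the classes in $V_{t-1}$ are still a uniform partition of their union, conditionally on the past and on the other classes. The variance bound for sampling without replacement then gives, conditionally,
\[
\E\,|[v]_a-f_a|^2\leq\|v\|_\infty^2/(d\pi_a).
\]
Our answer is within $\|[v]-f\|_\infty$ of the true one. So the probability that some alteration exceeds $\tau\|v\|_\infty$ tends to zero as $d\to\infty$. For large $d$, the routine run with our answers therefore identifies $q$ with probability at least $2/3$.

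This run consults the coin of a copy only after $n$ evaluations of that copy. It thus consults at most $\nu/n$ coins. Each is independent of the past when first consulted, and nothing else depends on $q$. Hence $\nu/n\geq c\delta^{-2}$, which is the lower bound.

For the upper bound, take $M=\lceil16/(y\eps)^2\rceil$. By Chebyshev's inequality, the average of $M$ exact first entries is within $\eps/2$ of the target with probability at least $3/4$. By Theorem \ref{Thm:Rate}(a) and (\ref{Eq:m}), some $N\leq Cy^{-1}\log(1/(y\eps))$ makes the iteration error at most $\eps/4$. Finally, an error $\Delta\leq y/2$ in $SW$ changes $T_z(W)$ by at most $2\Delta/y^2$ when $\Im W\leq0$. By induction over the $N$ steps, a sufficiently small $\tau=\tau(y,\eps)$ changes the output by at most $\eps/4$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Trace}(b) and (c)}]
Let $D$ be the adjacency matrix of the path $V=\{0,\ldots,n\}$, and let $\beta=1/(n+1)$. Put $\mu_0=1+\beta$, $\mu_n=1$, and $\mu_a=2$ otherwise. Let $\pi$ be proportional to $\mu$, and $P_{ab}=D_{ab}/\mu_a$. Cutting $\{n-1,n\}$ gives an $n$-twin $P'_{ab}=D'_{ab}/\mu_a$, with $V_t=\{t,\ldots,n\}$. We claim that for all $y>0$
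\begin{equation}
\label{Eq:Gap}
|\gamma_P(\ii y)-\gamma_{P'}(\ii y)|\geq\frac1{2y(n+1)^2}-3.
\end{equation}
By uniqueness, $\Gamma_P(\ii y)=-\ii v$ and $\Gamma_{P'}(\ii y)=-\ii v'$ with $v,v'>0$. The equation for $v$ reads $\mu_a=y\mu_av_a+v_a(Dv)_a$. In the alternating sum over $a$ the edges cancel, which leaves $\beta=y\sum_a(-1)^a\mu_av_a$. Therefore
\[
\sum_a\pi_av_a\geq\frac\beta{y(2n+\beta)}\geq\frac1{2y(n+1)^2}.
\]

To bound $v'$ we use the variational description on the imaginary axis (cf.\ \cite{AEK}). The function
\[
\Psi_y(u)=\tfrac12\sum_{a,b}D'_{ab}u_au_b+y\sum_a\mu_au_a-\sum_a\mu_a\log u_a
\]
is convex in $\log u$, so its critical point $v'$ is a minimizer. Define $u>0$ by
\[
u_n=1,\qquad u_{n-1}^2=1+(-1)^{n-1}\beta,\qquad u_au_{a+1}=1+(-1)^a\beta\quad(0\leq a\leq n-2).
\]
Then $u_a(D'u)_a=\mu_a$, so $u$ minimizes $\Psi_0$. Also $|\log u_a|\leq n|\log(1-\beta)|\leq1$. Adding $\Psi_y(v')\leq\Psi_y(u)$ and $\Psi_0(u)\leq\Psi_0(v')$ gives $\sum_a\pi_av'_a\leq\sum_a\pi_au_a\leq3$. This proves (\ref{Eq:Gap}), and (b) follows from Lemma \ref{Lem:Hiding}.

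For (c) we add a state that cancels the real part of $z$. Take a rational $\theta\in[y^3/2,y^3]$. On $V\cup\{*\}$ use the weights $(\theta\pi,1)/(1+\theta)$ and the matrix
\[
\tilde P_{ab}=P_{ab}/4,\qquad\tilde P_{a,*}=|z|^2,\qquad\tilde P_{*,a}=\theta|z|^2\pi_a\qquad(a,b\in V).
\]
Define $\tilde P'$ likewise. Since $|z|^2\leq1/2$, these are patterns, and they are $n$-twins with the same sets $V_t$.

Write $\Gamma_*=\Gamma_{\tilde P,*}(z)$ and $\zeta=z-|z|^2\Gamma_*$, so that $\Im\zeta\geq y$. On $V$ the solution for $\tilde P$ is $2\Gamma_P(2\zeta)$. With $b=2\gamma_P(2\zeta)$ we have $|b|\leq1/y$ and
\[
\Gamma_*=\frac1{z-\theta|z|^2b}=\frac1z+\theta\bar zb\,\Gamma_*.
\]
It follows that $|\Gamma_*-1/z|\leq2y^2$ and $|\zeta-2\ii y|\leq y^2$. As $\gamma_P$ is the Cauchy transform of a probability measure, $|b-2\gamma_P(4\ii y)|\leq1$. Hence
\[
(1+\theta)\gamma_{\tilde P}(z)=\Gamma_*+\theta b=\frac1z+\theta\Big(\frac{4x}z\,\gamma_P(4\ii y)+O(1)\Big)
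\]
with an absolute implied constant, and the same holds for $\tilde P'$. If a routine of cost $n$ has error at most $y^3$, Lemma \ref{Lem:Hiding} gives $|\gamma_{\tilde P}(z)-\gamma_{\tilde P'}(z)|\leq2y^3$. Since $|4x/z|\geq2$, we get $|\gamma_P(4\ii y)-\gamma_{P'}(4\ii y)|\leq C$. Now (\ref{Eq:Gap}) at $4y$ yields $n\geq cy^{-1/2}$.
\end{proof}

Three lemmas are needed for Theorem \ref{Thm:Trace}(a). The first shows that, apart from a computable diagonal matrix, the linearized equation is controlled by its selfadjoint part.

Let $S$ be symmetric with non-negative entries and row sums at most one, and let $0<y\leq1$. Suppose that $W\in(\C^-)^d$ and $v=-\Im W$ satisfy
\begin{equation}
\label{Eq:Super}
v/|W|^2\geq y+Sv.
\end{equation}
Equality holds for $W=G_A(z)$. Define the vectors $s=v/|W|$ and $U=\overline W/W$, and the matrices
\[
\Lambda_{ij}=|W_i|S_{ij}|W_j|,\qquad\Pi_{ij}=\Lambda_{ij}s_j/s_i,\qquad B={\rm I}-\overline U\Lambda,\qquad Q=\tfrac12(B+B^*).
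\]
Then $W^{-2}-S=|W|^{-1}UB|W|^{-1}$, a factorization that comes from \cite{AEK}. We also write $w_{ij}=s_i\Lambda_{ij}s_j$ and $\nabla_{ij}u=U_iu_i-u_j$.

\begin{lemma}
\label{Lem:Structure}
Under (\ref{Eq:Super}) the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\Pi\one\leq\one$, $\Pi^2\one\leq(1-y/2)\one$, and $\|\Lambda\|_{2\to2}\leq1-y/4$.
\item $\langle su,Q(su)\rangle\geq\frac1{2d}\sum_{i,j}w_{ij}|\nabla_{ij}u|^2$ for all $u\in\C^d$.
\item Let $\Theta$ be the real diagonal matrix with $\Theta_i=\Im\big(U_i(\Lambda(sU))_i\big)/(2s_i)$. Then $B=Q+\ii\Theta+\ii\Xi$, where $\Xi$ is selfadjoint and $-Q\preceq\Xi\preceq Q$ as quadratic forms.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\Pi f=|W|^2v^{-1}S(vf)$. So (\ref{Eq:Super}) gives $0\leq\Pi\one\leq1-y|W|^2/v\leq1-yv$. Put $a=Sv$. The Cauchy--Schwarz inequality gives $S(v^2)\geq a^2$, and therefore
\[
\Pi^2\one\leq\Pi(1-yv)\leq\frac{a-ya^2}{y+a}=1-y\,\frac{1+a^2}{y+a}\leq1-\frac y2.
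\]
Since $\Lambda$ is symmetric and similar to $\Pi$, (i) follows. Next,
\[
d\,\langle su,B(su)\rangle=\sum_is_i^2|u_i|^2-\sum_{i,j}w_{ij}\overline U_i\bar u_iu_j.
\]
Taking real parts and using $\sum_jw_{ij}\leq s_i^2$ gives (ii). For (iii), expand the product below and use the symmetry of $w$ to obtain
\[
\sum_{i,j}w_{ij}\overline U_i\bar u_iu_j=\frac12\sum_{i,j}w_{ij}\overline U_j\,\overline{\nabla_{ij}u}\,\nabla_{ji}u+\frac12\sum_{i,j}w_{ij}(1+\overline U_i\overline U_j)|u_i|^2.
\]
The last term contributes exactly $\langle su,\Theta su\rangle$ to $\Im\langle su,B(su)\rangle$. The other term has modulus at most $\frac12\sum_{i,j}w_{ij}|\nabla_{ij}u|^2$, so (ii) applies.
\end{proof}

\begin{lemma}
\label{Lem:Solver}
Given $W$ satisfying (\ref{Eq:Super}), $b\in\C^d$ and $0<\rho\leq1/2$, a vector $\xi$ with $\|\xi-B^{-1}b\|_2\leq\rho\|b\|_2$ can be computed in $Cy^{-1/2}\log(1/(y\rho))$ evaluations.
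\end{lemma}

\begin{proof}
One evaluation gives $\Theta$, and applying $B$ or $Q$ takes at most two. By Lemma \ref{Lem:Structure}(i), $y/4\preceq Q\preceq2$. Write $\|e\|_Q^2=\langle e,Qe\rangle$, and put $Y=2Q+\ii\Theta$.

For an approximation $\xi$ with error $e=B^{-1}b-\xi$, consider the correction $h=Y^{-1}(b-B\xi)$. Then $e-h=Y^{-1}(Q-\ii\Xi)e$. We have
\[
\|Q^{1/2}Y^{-1}Q^{1/2}\|\leq1/2,\qquad\|Q^{-1/2}(Q-\ii\Xi)Q^{-1/2}\|\leq\sqrt2.
\]
Hence $\|e-h\|_Q\leq\|e\|_Q/\sqrt2$ and $\|h\|_Q\leq2\|e\|_Q$. Adding to $\xi$ an approximation of $h$ with relative error $1/20$ in this norm multiplies the error by at most $0.9$. Starting from $\xi=0$, we need $C\log(1/(y\rho))$ such corrections.

It remains to find each correction in $Cy^{-1/2}$ evaluations. For this we use the implicit-explicit scheme of Chen and Wei \cite[(1.9)]{CW}, whose short analysis we repeat. Put $H=Q/2$ and $\alpha=\sqrt{y/8}$, so that $\alpha^2\preceq H\preceq1$. The equation for $h$ is $(H+\ii\Theta/4)h=r$ with $r$ known. From $p=q=0$, iterate
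\[
u=\frac{p+\alpha q}{1+\alpha},\qquad\alpha(q^+-q)=\alpha^2(u-q^+)-Hu-\frac\ii4\Theta q^++r,\qquad p^+=\frac{p+\alpha q^+}{1+\alpha}.
\]
The equation for $q^+$ is diagonal, so a step takes two evaluations. Subtracting $h$ from all the vectors, we may take $r=0$ in the analysis. Since $p^+=u+\frac\alpha{1+\alpha}(q^+-q)$,
\[
(1+\alpha)\|p^+\|_H^2\leq(1+\alpha)\|u\|_H^2+2\alpha\Re\langle Hu,q^+-q\rangle+\alpha^2\|q^+-q\|_2^2.
\]
Pair the middle equation with $2\alpha q^+$ and take real parts. The term with $\Theta$ disappears, and $\alpha^2\preceq H$ gives
\[
(1+\alpha)\alpha^2\|q^+\|_2^2\leq\alpha^2\|q\|_2^2-\alpha^2\|q^+-q\|_2^2+\alpha\|u\|_H^2-2\alpha\Re\langle Hu,q^+\rangle.
\]
Add the two inequalities and substitute $\alpha q=(1+\alpha)u-p$ in the inner product. For $\mathcal E=\|p\|_H^2+\alpha^2\|q\|_2^2$ this yields $(1+\alpha)\mathcal E^+\leq\mathcal E-\|p-u\|_H^2$. Initially $\mathcal E\leq2\|h\|_H^2$, so $C/\alpha$ steps suffice.
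\end{proof}

This solver controls $\|\cdot\|_2$, whereas Newton's method needs control of every entry. To avoid a dependence on $d$, we update only the entries with small residual. Say that $W$ is \emph{$(\delta,\rho)$-close} to $G$ if $|W-G|\leq\delta+f$ for some $f\geq0$ with $\|f\|_2\leq\rho$. Fix a normalized $A$, $|x|\leq2$ and $0<y\leq1$, and let
\[
\calK=\{w\in\C:\ |w|\leq1/y,\ \Im w\leq-y^3/36\}.
\]
If $\Re\zeta=x$ and $y\leq\Im\zeta\leq4$, then $G=G_A(\zeta)$ lies in $\calK^d$, because $|1/G|\leq6/y$ and $-\Im G\geq y|G|^2$. As $\calK$ is convex, entrywise projection onto $\calK$ preserves closeness to $G$.

\begin{lemma}
\label{Lem:Newton}
There is an absolute constant $C_0$ such that the following holds with $K=(2/y)^{C_0}$. Let $\zeta$ be as above, let $\delta\leq1/K$ and $0<\rho_0\leq1/2$, and let $W\in\calK^d$ be $(\delta,\rho)$-close to $G=G_A(\zeta)$. Then a vector in $\calK^d$ that is $(K\delta^2,K\rho+\rho_0)$-close to $G$ can be computed from $W$ in $Cy^{-1/2}\log(1/(y\rho_0))$ evaluations.
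\end{lemma}

\begin{proof}
Below, $K_1,K_2$ are fixed powers of $2/y$. Put $e=W-G$, with $|e|\leq\delta+f$ and $\|f\|_2\leq\rho$. Compute the residual
\begin{equation}
\label{Eq:Residual}
r=\frac1W+SW-\zeta=-\frac e{WG}+Se=-(W^{-2}-S)e-\frac{e^2}{W^2G},
\end{equation}
and let $I=\{i:|r_i|\leq y/2\}$. The middle expression shows that $|r|\leq K_1\delta+f_1$ with $f_1\geq0$ and $\|f_1\|_2\leq K_1\rho$. For $C_0$ large we have $K_1\delta\leq y/4$, so $f_1\geq y/4$ outside $I$. Since $|e|\leq2/y$, we obtain
\begin{equation}
\label{Eq:Bad}
\|e\one_{I^c}\|_2\leq8K_1\rho/y^2,\qquad|e|^2\leq\delta^2+3f/y.
\end{equation}

On $I$ we have $v/|W|^2=\Im(\zeta+r)+Sv\geq y/2+Sv$. Thus the restrictions of $S$ and $W$ to $I$ satisfy (\ref{Eq:Super}) with $y/2$ in place of $y$. Let $\calL$ be the $I\times I$ block of $W^{-2}-S$. For the restricted matrices, $B^{-1}=s\sum_{k\geq0}(\overline U\Pi)^ks^{-1}$ and $y^4/36\leq s\leq1$. So Lemma \ref{Lem:Structure}(i) bounds $\calL^{-1}$ by $K_2$, both on $\ell^2$ and on $\ell^\infty$.

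Let $W^+=W+\calL^{-1}r_I$ on $I$, and $W^+=W$ elsewhere. By (\ref{Eq:Residual}),
\[
(W^+-G)_I=\calL^{-1}\Big(S(e\one_{I^c})-\frac{e^2}{W^2G}\Big)_I.
\]
By (\ref{Eq:Bad}), $e^2$ is the sum of a vector bounded by $\delta^2$ and a vector of $\|\cdot\|_2$-norm at most $3\rho/y$. Together with the first bound in (\ref{Eq:Bad}), this shows that $W^+$ is $(K\delta^2,K\rho)$-close to $G$ if $C_0$ is large. Since $\|r\|_2\leq Cy^{-3}$, Lemma \ref{Lem:Solver} computes $W^+$ within $\rho_0$ in $\|\cdot\|_2$ at the stated cost. Finally, project onto $\calK^d$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Trace}(a)}]
We descend vertically to $z$ by a predictor-corrector method. Let $p$ be the least integer with $2^p\geq49K/(y^2\eps)$, and put
\[
h=\frac1{4p},\qquad J=p-1+\Big\lceil\frac1h\log\frac2y\Big\rceil,\qquad\zeta_j=x+\ii ye^{(J-j)h},\qquad\rho_j=\frac\eps2\,5^{p(j-J)}
\]
for $0\leq j\leq J$. Then $p\leq C\log(2/(y\eps))$, $J\leq Cp^2$, $\zeta_J=z$ and $y\leq\Im\zeta_j\leq4$. We compute vectors $W_j$ that are $(8^{-p},\rho_j)$-close to $G_A(\zeta_j)$.

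For $j<p$ we have $\Im\zeta_j\geq2$. The map $T_{\zeta_j}$ then contracts $\|\cdot\|_\infty$ by a factor $1/4$ on $\{\Im W\leq0\}$, and $2p$ iterations from $0$ give $W_j$.

For $j\geq p$ we use the predictor $\sum_{k=1}^p(-1)^{k+1}\binom pkW_{j-k}$. The function $t\mapsto G_A(x+\ii ye^t)$ is holomorphic and bounded by $6/y$ within distance one of $[0,\infty)$. By Cauchy's estimate, its $p$-th finite differences with step $h$ on $[0,\infty)$ are at most $6h^pp!/y\leq6\cdot4^{-p}/y$. Hence the predictor, projected onto $\calK^d$, is $(7\cdot4^{-p}/y,\,2^p\rho_{j-1})$-close to $G_A(\zeta_j)$. The choice of $p$ gives
\[
7\cdot4^{-p}/y\leq1/K,\qquad K(7\cdot4^{-p}/y)^2\leq8^{-p},\qquad K2^p\rho_{j-1}+\rho_0\leq\rho_j.
\]
So Lemma \ref{Lem:Newton} produces $W_j$.

At the end, $\|W_J-G_A(z)\|_2\leq8^{-p}+\eps/2\leq\eps$. Since $\log(1/(y\rho_0))\leq Cp^3$, the cost is at most $2p^2+CJy^{-1/2}p^3\leq Cy^{-1/2}p^5$.
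\end{proof}

To reach the real axis we need a modulus of continuity in $y$. The exponent $1/3$ was obtained in \cite[Theorem 2.4]{AEK}, with constants depending on primitivity parameters of $S$ and on a bound for the solution. A random $A$ gives no control of those parameters, so we prove the averaged form that we need.

\begin{lemma}
\label{Lem:Holder}
For every $A$ and $0<y\leq|x|$, we have $\|G_A'(z)\|_1\leq12\,|x|^{-4/3}y^{-2/3}$.
\end{lemma}

\begin{proof}
The statement is invariant under scaling $A$ and $z$ together, so assume that $A$ is normalized and $y\leq1$. Use Lemma \ref{Lem:Structure} with $W=G=G_A(z)$. Put $D=\|G'\|_1$ and $u=G'/v$. Each $G_i$ is a Cauchy transform, so $|u|\leq1/y$.

Differentiating the fixed point equation gives $(G^{-2}-S)G'=-\one$, that is, $B(su)=-\overline U|G|$. Pairing with $su$ and using Lemma \ref{Lem:Structure}(ii), we get
\begin{equation}
\label{Eq:Energy}
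\frac1d\sum_{i,j}w_{ij}|\nabla_{ij}u|^2\leq2D.
\end{equation}
The identity $zG_i=1+\sum_jS_{ij}G_iG_j$ gives $|zG|\leq\one+\Lambda\one$. Hence $\|G\|_2\leq2/|z|$, as in \cite{AEK}. Taking the imaginary part of the same identity, multiplying by $|u_i|$ and averaging gives
\[
|x|D\leq\frac2{|x|}+\frac1{2d}\sum_{i,j}\Lambda_{ij}|U_iU_j-1|\,|u_i|.
\]

Let $\delta=(y/|x|)^{1/3}$. Since $|U_iU_j-1|\leq2(s_i+s_j)$ and $\langle\Lambda\one\rangle\leq1$, the pairs with $\max(s_i,s_j)<\delta$ contribute at most $2\delta/y$. For the other pairs we use
\[
(U_iU_j-1)u_i=U_j\nabla_{ij}u+\nabla_{ji}u,\qquad\frac{\Lambda_{ij}}{s_is_j}\leq\frac{\Pi_{ij}+\Pi_{ji}}{\delta^2}.
\]
By the Cauchy--Schwarz inequality, (\ref{Eq:Energy}) and $\Pi\one\leq\one$, they contribute at most $2\sqrt D/\delta\leq|x|D/2+2/(|x|\delta^2)$. Altogether $x^2D\leq4+4\delta|x|/y+4\delta^{-2}\leq12\delta^{-2}$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Unbiased}}]
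By Lemma \ref{Lem:Holder}, the limit $g_A(x)$ exists and $|g_A(x+\ii y)-g_A(x)|\leq36|x|^{-4/3}y^{1/3}$ for $y\leq|x|$. Thus $g_F(x+\ii y)\to\E\,g_A(x)$ locally uniformly in $x\neq0$. By Stieltjes inversion, $F$ has density $-\Im g_F(x)/\pi$ there.

We use the randomized multilevel estimator of Rhee and Glynn \cite{RG}; see also \cite{Giles}. One evaluation gives $\sigma(A)$. Put $\lambda=\max(\sigma(A),|x|)$ and $z_k=x+\ii8^{-k}|x|$. Apply Theorem \ref{Thm:Trace}(a) to $A/\lambda$ and $z_k/\lambda$ with $\eps=2^{-k}$, and let $Y_k=\langle\widehat G\rangle/\lambda$. Then $|Y_k-g_A(z_k)|\leq2^{-k}/|x|$, so
\[
|Y_0|\leq2/|x|,\qquad|Y_k-g_A(x)|\leq37\cdot2^{-k}/|x|.
\]
Computing $Y_k$ takes at most $C8^{k/2}(k+1)^5\lambda/|x|$ evaluations.

Set $Y_{-1}=0$. Choose $\kappa\geq0$, independent of $A$, with $\mathbb P(\kappa=k)=p_k=\frac23\,3^{-k}$, and return
\[
Z=(Y_\kappa-Y_{\kappa-1})/p_\kappa.
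\]
The series for $\E(Z\mid A)$ converges absolutely and telescopes to $g_A(x)$. Moreover,
\[
\E|Z|^2\leq\frac C{x^2}\sum_{k\geq0}\Big(\frac34\Big)^k,\qquad\E\nu\leq\frac{C\,\E\lambda}{|x|}\sum_{k\geq0}\Big(\frac{\sqrt8}3\Big)^k(k+1)^5.
\]
Both series converge because $\sqrt8<3<4$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{Cor:Real}}]
The average of $\lceil C(x\eps)^{-2}\rceil$ independent copies of $Z$ is within $\eps$ of $g_F(x)$ with probability at least $7/8$. For normalized mixtures the expected number of evaluations is at most $C|x|^{-3}\eps^{-2}$. Stopping at eight times this bound loses probability at most $1/8$.

For the lower bound take $d=1$, with $A=|x|$ with probability $q$ and $A=0$ otherwise. The two values of $g_A(x)$ are at distance $|1-e^{\ii\pi/3}|/|x|=1/|x|$. For $q=\frac12\pm2\eps|x|$ the targets differ by $4\eps$. A routine with accuracy $\eps$ distinguishes the two biases, and so it uses at least $c(x\eps)^{-2}$ copies of $A$.
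\end{proof}

\end{document}
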